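# An elementary proof of the spectral norm bounds for weighted Gaussian Hankel matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Hankel matrix of complex Gaussian noise, with each anti-diagonal divided by its length, determines the regularization parameter of a denoising method for nuclear magnetic resonance (NMR) spectroscopy. Qiu et al. stated a lower and an upper bound on the expected spectral norm of this $(N+1)\times(N+1)$ matrix. Their proofs use a theorem on suprema of random processes and a matrix concentration inequality. This note needs neither tool. The lower bound follows for every $N$, with the explicit constant $2/5$, from one entry of the matrix. A fourth moment shows that the expected norm is always below $2.78\sigma$, where $\sigma^2$ is the variance of the real and of the imaginary part of the noise. The stated upper bound is proved with its printed constant for all $N\ge2$ and is shown to be false for $N=0,1$.

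## I. Introduction

An NMR signal is modeled by a few damped exponentials, so its Hankel matrix has low rank. Noise can therefore be suppressed by penalizing the nuclear norm of that matrix [1], [2]. The strength of the penalty has to match the noise. Qiu et al. [1] choose it from the expected spectral norm of a weighted Hankel noise matrix $\mathbf Z$, and their theoretical result is a lower and an upper bound on this expectation.

Both bounds have a simple explanation. The expression in the lower bound never exceeds a constant multiple of $\sigma$, and the corner entry of $\mathbf Z$ already has that size. For the upper bound, the total variances of the rows of $\mathbf Z$ are square summable, uniformly in $N$. A fourth moment then bounds the norm with no logarithmic factor.

Section II recalls the setting and the earlier arguments. Section III states the bounds. Section IV discusses their constants, and Section V concludes. Complete proofs are in the Supplementary at the end.

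Bold lowercase and uppercase letters denote vectors and matrices, with indices starting from $0$. We write $\|\cdot\|_2$ for the Euclidean or spectral norm, $\|\cdot\|_*$ for the nuclear norm, and $^H$ for the conjugate transpose. Logarithms are natural.

## II. Connection to prior work

Let $N\ge0$ and $\sigma>0$. Throughout, the real and imaginary parts of $z_0,\dots,z_{2N}$ are independent $\mathcal N(0,\sigma^2)$ variables. Given $\mathbf y=\mathbf x_0+\mathbf z$, the method CHORD of [1] estimates $\mathbf x_0$ by minimizing
$$\|\mathcal R\mathbf x\|_*+\tfrac\lambda2\|\mathbf y-\mathbf x\|_2^2,$$
where $\mathcal R\mathbf x=(x_{i+j})_{i,j=0}^N$. Its rule for $\lambda$ depends on $\mathbb E\|\mathbf Z\|_2$, where
$$Z_{i,j}=\frac{z_{i+j}}{w_{i+j}}\quad(0\le i,j\le N),\qquad w_k=\min(k+1,\,2N+1-k).$$

In [1], the lower bound is obtained by testing $\mathbf Z$ on modulated vectors, following Masri and Tonge [3]. This produces a random trigonometric polynomial, whose supremum is estimated by a theorem of Kašin and Tzafriri [4]. The upper bound is derived from the inequality for matrix Gaussian series in [5]. A separate asymptotic analysis shows that the two bounds differ by a factor of order $\sqrt{\log N}$.

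Nishry and Paquette [6] bound Gaussian Hankel matrices with general variances through analytic functions of bounded mean oscillation. Splitting $\mathbf Z$ along its main anti-diagonal and reflecting one part, one can deduce from their result that $\mathbb E\|\mathbf Z\|_2=O(\sigma)$, with an unspecified constant.

The tools used here are standard. The fourth-moment identity is the trace of a formula found in Haagerup and Musat [7, Eq. (2.11)]. For $N=2$ we also use the eigenvalue bound of Wolkowicz and Styan [8]. Both are proved below in the form needed.

## III. The bounds of $\mathbb E\|\mathbf Z\|_2$

Following [1], put
$$d_k=\begin{cases}\dfrac{2}{(k+1)(k+2)}\displaystyle\sum_{m=0}^{k}\frac1{m+1},&0\le k\le N,\\[3mm]\dfrac{2}{(2N-k+1)(k+2)}\displaystyle\sum_{m=k}^{2N}\frac1{m-N+1},&N<k\le2N,\end{cases}$$
and
$$R_N^2=\sum_{k=0}^{2N}d_k^2,\qquad Q_N^4=\sum_{k=0}^{2N}d_k^4,\qquad L_N=\frac{N+1}{2N+1}\sqrt{R_N^2\Big(1+\log\frac{R_N^4}{Q_N^4}\Big)}.$$
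Theorem 1 of [1] asserts that $\mathbb E\|\mathbf Z\|_2\ge C\sigma L_N$ for a constant $C>0$ independent of $N$ and $\sigma$. The first theorem gives this with $C=2/5$.

**Theorem 1.** *For every $N\ge0$,*
$$\mathbb E\|\mathbf Z\|_2\ \ge\ \sqrt{\pi/2}\,\sigma\ \ge\ \tfrac25\,\sigma L_N. \tag{1}$$

For the upper bound, put
$$v_i=\sum_{k=i}^{i+N}w_k^{-2}\quad(0\le i\le N),\qquad C_{\mathbf w}=\max_i v_i.$$

**Theorem 2.** *For every $N\ge0$,*
$$\mathbb E\|\mathbf Z\|_2\le2\sigma\,(1+C_{\mathbf w}^2)^{1/4}<2.78\,\sigma. \tag{2}$$
*For every $N\ge2$,*
$$\mathbb E\|\mathbf Z\|_2\le\sigma\sqrt{2C_{\mathbf w}\log(2N+2)}. \tag{3}$$

Inequality (3) is Theorem 2 of [1], where no restriction on $N$ is stated. The restriction is necessary.

**Theorem 3.** *Inequality (3) is false for $N=0$ and $N=1$.*

Since $R_N\ge d_0=1$ and $R_N\ge Q_N$, we have $L_N>1/2$. Hence (1) and (2) give
$$0.4\,\sigma L_N\le\mathbb E\|\mathbf Z\|_2\le5.6\,\sigma L_N\qquad(N\ge0).$$
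The lower bound of [1] thus has the correct order, and the gap of $\sqrt{\log N}$ disappears.

## IV. Discussions

### A. The variance of the noise

The proof of (3) in [1] evaluates the matrix variance as $\sigma^2C_{\mathbf w}$. Under the stated noise model $\mathbb E|z_k|^2=2\sigma^2$, so the variance is $2\sigma^2C_{\mathbf w}$. That argument therefore gives (3) only with an extra factor $\sqrt2$.

This weaker inequality holds for all $N\ge0$ and follows from the Frobenius norm alone. Since $\sum_{m=1}^n1/m\le\int_{1/2}^{n+1/2}dx/x=\log(2n+1)$ and $C_{\mathbf w}\ge1$,
$$(\mathbb E\|\mathbf Z\|_2)^2\le\mathbb E\operatorname{tr}\mathbf Z\mathbf Z^H=2\sigma^2\sum_{k=0}^{2N}\frac1{w_k}\le2\sigma^2\log\big((2N+1)(2N+3)\big)\le4\sigma^2C_{\mathbf w}\log(2N+2).$$
If the noise is normalized instead by $\mathbb E|z_k|^2=\sigma^2$, this one line proves (3) for every $N$. The separate treatment of small $N$ below is needed only to obtain the printed constant under the printed noise model.

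### B. The empirical constant

For denoising, [1] recommends $C=2.9$. That value is fitted to simulations and is not part of the theorem, and we make no claim about it for large $N$. It cannot hold for all $N$, because $L_0=1$ and $\mathbb E\|\mathbf Z\|_2=\sqrt{\pi/2}\,\sigma$ when $N=0$.

## V. Conclusion

One entry and one fourth moment place $\mathbb E\|\mathbf Z\|_2$ between $1.25\sigma$ and $2.78\sigma$ for all matrix sizes. This accounts for the observation in [1] that the empirical mean does not grow with the signal length. The other quantity in the parameter rule of [1], which involves the reconstruction error, is not treated here.

# Supplementary

By scaling, we take $\sigma=1$ in all proofs.

## I. The proof of Theorem 1

The spectral norm dominates every entry, and $Z_{0,0}=z_0$. Hence
$$\mathbb E\|\mathbf Z\|_2\ge\mathbb E|z_0|=\sqrt{\pi/2}>1.25.$$
In both cases of its definition, $d_k$ is $2/(k+2)$ times an average of numbers in $(0,1]$. Therefore
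$$R_N^2\le\sum_{k\ge0}\frac4{(k+2)^2}=4\Big(\frac{\pi^2}6-1\Big)<3.$$
Also $Q_N\ge d_0=1$. Thus $L_N\le\sqrt{3(1+\log9)}<3.1$, and $\frac25L_N<1.24$. ∎

## II. The proof of Theorem 2

Write $T=\operatorname{tr}(\mathbf Z\mathbf Z^H)^2$ for the sum of the fourth powers of the singular values of $\mathbf Z$, and put $V=\sum_{i=0}^Nv_i^2$. We need two lemmas.

**Lemma 1.** $\mathbb E\,T=8V$.

*Proof.* Write $\mathbf Z=\sum_kz_k\mathbf A_k$, where the real symmetric matrix $\mathbf A_k$ has entries $1/w_k$ on the anti-diagonal $i+j=k$ and zeros elsewhere. Then $\sum_k\mathbf A_k^2=\operatorname{diag}(v_0,\dots,v_N)$. The $z_k$ are independent and rotation invariant, with $\mathbb E|z_k|^2=2$ and $\mathbb E|z_k|^4=8$. So
$$\mathbb E[z_k\bar z_lz_m\bar z_n]=4(\delta_{kl}\delta_{mn}+\delta_{kn}\delta_{lm}),$$
and
$$\mathbb E\,T=4\sum_{k,m}\operatorname{tr}\big(\mathbf A_k^2\mathbf A_m^2+\mathbf A_k\mathbf A_m^2\mathbf A_k\big)=8\operatorname{tr}\Big(\sum_k\mathbf A_k^2\Big)^2=8V.\qquad∎$$

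**Lemma 2.** $C_{\mathbf w}=\sum_{m=1}^{N+1}m^{-2}$ *and* $V\le2C_{\mathbf w}^2+2$.

*Proof.* We have $v_i=v_{N-i}$ and $v_0=\sum_{m=1}^{N+1}m^{-2}$. For $1\le i\le N/2$, the inequality $m^{-2}\le\frac1{m-1/2}-\frac1{m+1/2}$ gives
$$v_i=\sum_{m=i+1}^{N+1}\frac1{m^2}+\sum_{m=N-i+1}^{N}\frac1{m^2}\le\frac1{i+\frac12}+\left[\frac1{N-i+\frac12}-\frac1{N+\frac12}-\frac1{N+\frac32}\right].$$
The bracket is nonpositive, since its first fraction is at most $2/(N+1)$ and the other two sum to at least $2/(N+1)$. Hence $v_i^2\le\frac1{i(i+1)}<1$. It follows that $C_{\mathbf w}=v_0$ and
$$V\le2v_0^2+2\sum_{i\ge1}\frac1{i(i+1)}=2C_{\mathbf w}^2+2.\qquad∎$$

*Proof of Theorem 2.* Jensen's inequality and the two lemmas give
$$(\mathbb E\|\mathbf Z\|_2)^4\le\mathbb E\,T=8V\le16(1+C_{\mathbf w}^2). \tag{4}$$
Since $C_{\mathbf w}<\pi^2/6$, this proves (2).

For $N\ge5$ we have $C_{\mathbf w}^2>2$ and $\log^2(2N+2)>6$. Then
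$$16(1+C_{\mathbf w}^2)<24C_{\mathbf w}^2<\big(2C_{\mathbf w}\log(2N+2)\big)^2,$$
which proves (3). Three sizes remain, with the following values.

| $N$ | $v_0,\dots,v_{\lfloor N/2\rfloor}$ | $V$ | $2C_{\mathbf w}\log(2N+2)$ |
|---|---|---|---|
| 4 | $\frac{5269}{3600},\ \frac{1894}{3600},\ \frac{1394}{3600}$ | $<5$ | $>6.7$ |
| 3 | $\frac{205}{144},\ \frac{77}{144}$ | $<4.7$ | $>5.9$ |
| 2 | $\frac{49}{36},\ \frac{22}{36}$ | $\frac{881}{216}$ | $>4.87$ |

For $N=4$, (4) suffices, because $8V<40<6.7^2$.

For $N=2,3$, write $\mathbf Z=\rho\mathbf Y$ with $\rho=\|\mathbf z\|_2$. The matrix $\mathbf Y$ depends only on the direction of $\mathbf z$, so it is independent of $\rho$. The variable $\rho^2$ is chi-square with $4N+2$ degrees of freedom.

For $N=3$ we have $\mathbb E\rho^2=14$ and $\mathbb E\rho^4=14\cdot16$. Hence
$$(\mathbb E\|\mathbf Z\|_2)^4\le(\mathbb E\rho^2)^2\,\mathbb E\|\mathbf Y\|_2^4\le14^2\cdot\frac{8V}{14\cdot16}=7V<33<5.9^2.$$

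For $N=2$, put $F=\operatorname{tr}\mathbf Z\mathbf Z^H=\sum_k|z_k|^2/w_k$ and $G=T-F^2/3$. The three eigenvalues of $\mathbf Z\mathbf Z^H-(F/3)\mathbf I$ have sum $0$ and sum of squares $G$. If $\delta$ is the largest, then $G\ge\delta^2+\delta^2/2$. This gives the bound of [8],
$$\|\mathbf Z\|_2^2\le F/3+\sqrt{2G/3}. \tag{5}$$
Here $\mathbb EF=20/3$ and $\operatorname{Var}F=4\sum_kw_k^{-2}=94/9$, so $\mathbb EG=\frac{881}{27}-\frac{494}{27}=\frac{43}3$. The ratios $F/\rho^2$ and $G/\rho^4$ are independent of $\rho$, and $\mathbb E\rho^2=10$, $\mathbb E\rho^4=120$. Dividing (5) by $\rho^2$ and applying Jensen's inequality,
$$\mathbb E\|\mathbf Y\|_2^2\le\frac29+\sqrt{\frac{43}{540}}<0.505.$$
Finally, $(\mathbb E\rho)^2=2\,\Gamma(11/2)^2/\Gamma(5)^2<9.52$. Thus $(\mathbb E\|\mathbf Z\|_2)^2<9.52\cdot0.505<4.87$. ∎

## III. The proof of Theorem 3

Theorems 1 and 2 do not depend on this section.

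For $N=0$, $(\mathbb E\|\mathbf Z\|_2)^2=\pi/2>2\log2$, so (3) fails.

For $N=1$, the square of the right side of (3) is $\frac52\log4<3.47$. Multiplying $\mathbf Z$ by $\bar z_1/|z_1|$ preserves its norm and brings it to the form
$$\begin{pmatrix}p+q&t\\t&\bar p-\bar q\end{pmatrix},\qquad t=\frac{|z_1|}2.$$
Here $p,q,t$ are independent, and $p,q$ have independent $\mathcal N(0,\frac12)$ real and imaginary parts. Let $q_1,q_2$ be the real and imaginary parts of $q\bar p/|p|$. They are independent $\mathcal N(0,\frac12)$ variables, independent of $(p,t)$. With $s=\sqrt{q_1^2+t^2}$, the larger eigenvalue of $\mathbf Z\mathbf Z^H$ is
$$\|\mathbf Z\|_2^2=|p|^2+|q|^2+t^2+2|p|s=(|p|+s)^2+q_2^2.$$

The variable $s$ has the law of $\|\mathbf D\mathbf g\|_2$, where $\mathbf g$ is standard Gaussian in $\mathbb R^3$ and $\mathbf D=\operatorname{diag}(1/\sqrt2,1/2,1/2)$. Permuting the diagonal of $\mathbf D$ does not change this law. Averaging the three cyclic permutations and using the triangle inequality gives
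$$\mathbb Es\ge\frac{\operatorname{tr}\mathbf D}3\,\mathbb E\|\mathbf g\|_2=\frac{1+1/\sqrt2}{3}\sqrt{\frac8\pi}>0.908.$$
Also $\mathbb E|p|=\sqrt\pi/2>0.886$ and $(\mathbb E|q_2|)^2=1/\pi>0.318$. By convexity of the Euclidean norm,
$$(\mathbb E\|\mathbf Z\|_2)^2\ge(\mathbb E|p|+\mathbb Es)^2+(\mathbb E|q_2|)^2>1.794^2+0.318>3.53.$$
So (3) fails for $N=1$ as well. ∎
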